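\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\probm}{\mathbb{P}_{\mathcal{M}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sampling Markov Models through Parse Trees: Inherently Ambiguous Languages with Exactly $k$ Trees per Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic programming sampler for a Markov model under a context-free constraint draws parse trees.
It is exact on unambiguous grammars, and more generally on grammars in which all words have the same number $k$ of parse trees.
We ask whether such grammars generate any new languages, and we show that they do: there is an inherently ambiguous language with a linear grammar in which every word has exactly two parse trees.
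Our main result determines which values of $k$ can coexist.
A set of positive integers is the set of all values of $k$ achievable for some context-free language if and only if it is closed under addition.
The witnesses are bounded languages, so the result concerns the expressive power of grammars and gives no lower bound on running time.
We also show that exact inference is \#P-hard for the weakly ambiguous grammars of Rivaud and Pachet, when the grammar is part of the input.
\end{abstract}

\section{Introduction}

A Markov model describes the local statistics of a sequence, and a context-free grammar describes its global form.
To combine the two, one samples a word of length $n$ from the model $\mathcal{M}$, conditioned on membership in the language of a grammar $G$.

The standard method sums over parse trees by dynamic programming, draws a tree, and returns its word.
If $t_G(w)$ denotes the number of parse trees of $w$, this \emph{tree sampler} returns $w$ with probability
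\begin{equation}\label{sampler}
\frac{t_G(w)\,\probm(w)}{\sum_{|w'|=n} t_G(w')\,\probm(w')}.
\end{equation}
Rivaud and Pachet \cite{RP} use this method for unambiguous grammars, and then look for a broader class of grammars on which exact inference remains possible.

Formula \eqref{sampler} suggests such a class.
If every word of the language has exactly two parse trees, the factor $2$ cancels, and the sampler is exact for every Markov model with no correction or rejection.
The obvious way to obtain such a grammar is to take two copies of an unambiguous one.
This leads to our question: \emph{if every word of a language has exactly two parse trees, does the language have a grammar in which every word has exactly one?}

In this paper, we show that the answer is no, and we describe all the implications of this kind that do hold.
Grammars with exactly $k$ and exactly $k'$ trees per word can be joined into one with $k+k'$ trees per word, and we prove that this is the only general rule.
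For instance, some language has a grammar with exactly $k$ trees per word for every $k\geq 2$, and none for $k=1$.
Section~\ref{sec:sampling} discusses earlier work and states the result, and Section~\ref{sec:proof} proves it.

\section{Sampling Markov Sequences with Ambiguous Grammars}\label{sec:sampling}

Several ways of coping with ambiguity are known.
Bounded ambiguity can be corrected by rejection \cite{BGS}, and the words of a given length in an arbitrary grammar can be counted approximately in randomized polynomial time \cite{MC}.
For independent letters, Amarilli, Monet, Rapha\"el and Salvati \cite{AMRS} compute exact probabilities for some inherently ambiguous languages, by building an unambiguous grammar or a circuit for each length.
Our question concerns a single grammar, used for all lengths with the unmodified sampler.

The classical theory of ambiguity studies the largest number of trees of a word, and every finite degree of inherent ambiguity occurs \cite[Chapter 7]{Harrison}.
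In the usual examples, such as $\{a^ib^jc^l : i=j \text{ or } j=l\}$, the extra trees belong to the words where two cases overlap.
The analytic criteria for inherent ambiguity \cite{Flajolet,Koechlin} rest on properties of generating series, such as transcendence or the factors of a denominator, that do not change when the series is doubled.
The closest question we know of is due to Watson \cite{Watson}.
He asks how the number of rectangles needed to cover the ones of a matrix uniformly compares with the number needed to partition them.
For matrices a partition always exists, whereas for grammars its existence is the issue.

\paragraph{Conventions:}
Grammars may have empty and unit rules.
We write $\LG$ for the language of $G$, and $\N=\{0,1,\dots\}$.
A grammar is \emph{linear} if each right-hand side contains at most one non-terminal.
A context-free language is \emph{inherently ambiguous} if it has no unambiguous grammar.

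\subsection{The weakly-ambiguous case is \#P-hard}

We first examine the class proposed in \cite[Section 3.3]{RP}.
There, a grammar is called \emph{weakly ambiguous} if its non-terminals generate pairwise disjoint languages, and inference is claimed to take time $O(n^4|G|^5)$.
The argument assumes that when a word splits at two different positions, some non-terminal generates the factor between them.
This does not follow from the definition.
In fact, padding the reduction of \cite[Section 3.1]{RP} shows that the claim fails unless all \#P functions are computable in polynomial time.

\begin{proposition}
Given a weakly ambiguous grammar in Chomsky normal form and a length in unary, it is \#P-hard to count the generated words of that length.
Hence computing their total probability is \#P-hard, even for the uniform Markov model.
\end{proposition}

\begin{proof}
Take a 2-CNF formula with $q$ clauses and $n\geq2$ variables.
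Let $B_{j,i}\subseteq\{0,1\}$ be the set of values of variable $i$ that make no literal of clause $j$ true.
Consider the nonempty words $u$ over $\{0,1,\#\}$ of length at most $q+1$ that contain at most one digit.
For each of them, create a non-terminal $[u]$ generating only $u$, by rules $[a]\to a$ and $[au]\to[a][u]$.
Write $A_{j,n+1}$ for $[\#^j]$, and add, for $1\leq j\leq q$, the rules
\begin{align*}
S&\to[b\#^{q-j}]\,A_{j,2} &&(b\in B_{j,1}),\\
A_{j,i}&\to[\#^jb\#^{q-j}]\,A_{j,i+1} &&(2\leq i\leq n,\ b\in B_{j,i}).
\end{align*}
For $2\le i\leq n$, the words of $A_{j,i}$ have length $(n+1-i)(q+1)+j$, and the words of $S$ have length $n(q+1)$.
These lengths are distinct and exceed $q+1$, so the grammar is weakly ambiguous.
It generates exactly the words $b_1\#^q\cdots b_n\#^q$ for which $(b_1,\dots,b_n)$ falsifies the formula.
Counting these assignments is \#P-hard \cite{Valiant}.
\end{proof}

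\subsection{A uniformly ambiguous case}

\begin{definition}
Let $k\geq1$. A grammar $G$ is \emph{$k$-uniform} if $t_G(w)=k$ for all $w\in\LG$.
The \emph{spectrum} $U(L)$ of a language $L$ is the set of all $k\geq 1$ such that $L$ has a $k$-uniform grammar.
\end{definition}

On a $k$-uniform grammar the tree sampler is exact, and the denominator of \eqref{sampler} is $k$ times the probability of the constraint.
A context-free language $L$ is inherently ambiguous exactly when $1\notin U(L)$.

\begin{theorem}\label{main}
A set $H$ of positive integers is the spectrum of a context-free language if and only if it is closed under addition.
In that case the language $L$ can be chosen so that:
\begin{itemize}
\item $L\subseteq c_1^*\cdots c_d^*$ for some distinct letters $c_1,\dots,c_d$;
\item $L$ has a $k$-uniform linear grammar for every $k\in H$;
\item $L$ has a linear grammar with at most two parse trees per word.
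\end{itemize}
\end{theorem}

\paragraph{Consequences:}
Taking for $H$ the even numbers gives an inherently ambiguous language with a $2$-uniform grammar.
Taking the multiples of $k$ shows that making the number of trees constant can raise it from at most $2$ to any prescribed $k$.

If the start symbol of our $2$-uniform grammar is given weight $1/2$, every word of $L$ has total weight $1$.
The characteristic series of $L$ is therefore $\Q_+$-algebraic, but it is not $\N$-algebraic.
Thus $\Q_+$ is not a Fatou extension of $\N$ for algebraic series, although by a theorem of Fliess it is one for rational series \cite[Chapter 7]{BR}.

Finally, take $H=\{2,3,4,\dots\}$ and subtract a $2$-uniform grammar from a $3$-uniform one.
This gives a signed grammar for an inherently ambiguous context-free language, as asked for by E\u{g}ecio\u{g}lu and Nagy \cite{EN}.

\section{Prescribing the Number of Parse Trees}\label{sec:proof}

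A \emph{$k$-fold tiling} of a set $F$ is a finite list of subsets of $F$, with repetitions allowed, such that each point of $F$ lies in exactly $k$ of them.
The proof has three steps:
\begin{enumerate}
\item For languages defined by comparing block lengths, we show that $k$-uniform grammars correspond to $k$-fold tilings of a finite set by certain Boolean subcubes.
\item We build a gadget that replaces these subcubes by product sets which are easier to control.
\item We encode a system of integer constraints as a tiling problem for these product sets.
\end{enumerate}
Each step preserves the value of $k$.

\subsection{From grammars to cubes}

\paragraph{Counting trees in a bounded language:}
We identify the word $c_1^{x_1}\cdots c_d^{x_d}$ with the vector $x\in\N^d$.
Two pairs of indices \emph{cross} if they can be written $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$.
A set $p_0+\N p_1+\dots+\N p_h$, with all $p_s\in\N^d$, is \emph{simple} if its periods $p_1,\dots,p_h$ are linearly independent, each has at most two nonzero coordinates, and no two of their supports cross.
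The next lemma is a version with multiplicities of the necessary condition of Ginsburg and Ullian \cite{GU} for unambiguity.

\begin{lemma}\label{simple}
If $\LG\subseteq c_1^*\cdots c_d^*$ and $t_G$ is bounded, then $t_G$ is a finite sum of indicator functions of simple sets.
\end{lemma}

\begin{proof}
Delete the non-terminals that occur in no parse tree.
An \emph{$A$-loop} is a nontrivial derivation tree for $A\to^* uAv$, with $u,v$ terminal words, in which the path from the root to the leaf $A$ has no other node labelled $A$.
Since a loop can be repeated inside a parse tree, each of $u$ and $v$ is a power of a single letter.

There is at most one $A$-loop.
Indeed, suppose there are two, and stack $N$ copies of each in all $\binom{2N}{N}$ orders.
Insert these stacks at a fixed node labelled $A$ of a fixed parse tree.
The order can be recovered from the resulting tree together with the position of the bottom of the stack.
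The trees have $O(N)$ nodes, so we obtain at least $\binom{2N}{N}/O(N)$ distinct trees.
They have the same letter counts, hence the same word, which contradicts the bound on $t_G$.

Denote the $A$-loop by $\lambda_A$ if it exists.
A complete tree with root $A$ and another node labelled $A$ begins with $\lambda_A$, as one sees by cutting at a highest such node.
Hence every complete tree with root $A$ consists, in a unique way, of a power of $\lambda_A$ above a tree in which $A$ occurs only at the root.

Let $\mathcal{T}(A,W)$ be the set of complete trees with root $A$ whose non-terminals all lie in $W$.
For $A\in W$, such a tree is specified uniquely by an exponent, a rule $A\to\alpha$, and a member of $\mathcal{T}(B,W\setminus\{A\})$ for each occurrence of a non-terminal $B$ in $\alpha$.
The exponent ranges over $\N$ if $\lambda_A$ exists and uses only non-terminals of $W$, and it is $0$ otherwise.
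By induction on $|W|$, the parse trees of $G$ split into finitely many disjoint families.
Each family is in bijection with some $\N^h$, and is obtained by inserting arbitrary powers of loops at $h$ distinct nodes of a fixed tree.

The word with parameters $(n_1,\dots,n_h)$ is $p_0+\sum_s n_sp_s$, where $p_s$ counts the letters of the $s$-th loop.
Thus $p_s$ has at most two nonzero coordinates.
In the tree with all $n_s=1$, any two inserted loops are nested or lie in disjoint subtrees, so their supports do not cross.
A nontrivial integer relation among the periods would give unboundedly many parameter vectors with the same word.
The periods are therefore independent, and the family contributes the indicator function of a simple set.
\end{proof}

\paragraph{Comparisons and cubes:}
Let $d=4m$, and name the letters, in order,
\[
a_1,\ b_1,\ \dots,\ a_m,\ b_m,\ \bar a_m,\ \bar b_m,\ \dots,\ \bar a_1,\ \bar b_1 .
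\]
The pairs $(a_s,\bar a_s)$ and $(b_s,\bar b_s)$ are called \emph{comparisons}.
The two comparisons with the same $s$ are \emph{partners}; note that they cross.
Number the comparisons $v=1,\dots,2m$, and let $v^-<v^+$ be the indices of the two letters of $v$.
For $x\in\N^d$, define $\sigma(x)\in\{\pm1\}^{2m}$ by setting $\sigma(x)_v=+1$ if and only if $x_{v^-}>x_{v^+}$.
For $F\subseteq\{\pm1\}^{2m}$, put
\[
L_F=\{x\in\N^d : \sigma(x)\in F\}.
\]
A \emph{cube} is a subset of $\{\pm1\}^{2m}$ obtained by fixing the values of some comparisons, \emph{no two of which are partners}.

\begin{lemma}\label{cubes}
\begin{enumerate}
\item[(i)] For every finite list of cubes, there is a linear grammar $G$ with $\LG\subseteq c_1^*\cdots c_d^*$ such that $t_G(x)$ is the number of cubes in the list that contain $\sigma(x)$.
\item[(ii)] If $L_F$ has a $k$-uniform grammar, linear or not, then $F$ has a $k$-fold tiling by cubes.
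\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a single cube $C$, we generate $L_C$ from the outside in, for $s=1,\dots,m$.
Suppose $C$ fixes $(a_s,\bar a_s)$.
We first produce the letters $\bar b_s$, and then matched pairs $a_s,\bar a_s$.
Next we produce either a positive number of extra $a_s$ or any number of extra $\bar a_s$, according to the prescribed sign.
Last, we produce the letters $b_s$.
The case where $C$ fixes $(b_s,\bar b_s)$ is symmetric.
If $C$ fixes neither, we produce the four blocks one after another.
This grammar is linear and unambiguous.
For a list of cubes, we join disjoint copies of these grammars under a new start symbol.

(ii) By Lemma~\ref{simple}, $k$ times the indicator function of $L_F$ is a finite sum of indicator functions of simple sets.
We construct points $x(\eps)\in\N^d$ with $\sigma(x(\eps))=\eps$ such that, for each of these simple sets $\Lambda$, the set
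\[
C_\Lambda=\{\eps\in\{\pm1\}^{2m} : x(\eps)\in\Lambda\}
\]
is empty or a cube. The nonempty sets $C_\Lambda$ then form the required tiling.

For each $\Lambda=p_0+\N p_1+\dots+\N p_h$, extend the periods to a basis of $\Q^d$, and let $\varphi_1,\dots,\varphi_d$ be the dual basis.
Then $x\in\Lambda$ if and only if $\varphi_s(x-p_0)\in\N$ for $s\leq h$ and $\varphi_s(x-p_0)=0$ for $s>h$.
Let $e_1,\dots,e_d$ be the standard basis.
Let $B$ be a large positive multiple of all the denominators in all these forms, and put
\[
x(\eps)=\sum_{v=1}^{2m}B^{2m+v}(e_{v^-}+e_{v^+})+\sum_{v=1}^{2m}\eps_vB^v e_{v^-}.
\]
Then $x(\eps)\in\N^d$ and $\sigma(x(\eps))=\eps$.

Let $\varphi$ be one of the forms.
Since $\varphi(x(\eps))$ is an integer, the integrality of $\varphi(x(\eps)-p_0)$ does not depend on $\eps$.
Moreover, $\varphi(x(\eps)-p_0)$ is a nonconstant polynomial in $B$, because the vectors $e_{v^-}+e_{v^+}$ and $e_{v^-}$ form a basis.
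Only finitely many such polynomials arise, so for large $B$ each has the sign of its leading coefficient.
In particular none vanishes, and $C_\Lambda$ is empty if $h<d$.
Assume now that $h=d$.

Call a linear form \emph{balanced} if it vanishes on every $e_{v^-}+e_{v^+}$.
If $\varphi$ is not balanced, the sign of $\varphi(x(\eps)-p_0)$ is independent of $\eps$.
If $\varphi$ is balanced, this sign is that of $\eps_v\varphi(e_{v^-})$, where $v$ is the largest comparison with $\varphi(e_{v^-})\neq0$.
We then say that $\varphi$ \emph{tests} $v$.
Thus $C_\Lambda$ is empty or is obtained by fixing the tested comparisons.
It remains to show that two partners cannot both be tested.

Suppose that $\varphi_s$ tests $v$ and $\varphi_{s'}$ tests its partner $w$.
Let $\Gamma$ be the graph on $\{1,\dots,d\}$ whose edges are the two-element supports of the periods other than $p_s$ and $p_{s'}$.
The space $\Phi$ of forms vanishing on these $d-2$ periods is spanned by $\varphi_s$ and $\varphi_{s'}$, so all its members are balanced.
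Each of the $d-2$ periods is supported within one component of $\Gamma$.
Hence a form of $\Phi$ stays in $\Phi$ when we set its coefficients outside a given component to zero.

Apply this to $\varphi_s$ and the component of $v^-$.
The resulting form is balanced and has a nonzero coefficient at $v^-$, so it also has one at $v^+$.
Therefore $v^-$ and $v^+$ are connected in $\Gamma$, and likewise $w^-$ and $w^+$.
Draw the edges of $\Gamma$ as half-circles above a line; they meet only at common endpoints.
Since $v$ and $w$ cross, the two connecting paths share a vertex, and all four indices lie in one component.

Along an edge of $\Gamma$, the coefficient of a form of $\Phi$ vanishes at one end if and only if it vanishes at the other.
Hence $\varphi_s(e_{w^-})\neq0$ and $\varphi_{s'}(e_{v^-})\neq0$.
The first gives $w<v$ and the second gives $v<w$, a contradiction.
\end{proof}

\subsection{From cubes to boxes}

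\paragraph{Locks:}
We need a set that cannot be tiled by cubes on its own, but can be tiled together with any one of several other sets.

\begin{definition}
An \emph{$r$-lock} consists of pairwise disjoint sets $K_0,K_1,\dots,K_r\subseteq\{\pm1\}^{2m}$ and points $z_i\in K_i$ such that:
\begin{enumerate}
\item[(L1)] for each $i\geq1$, both $K_i$ and $K_0\cup K_i$ are disjoint unions of cubes;
\item[(L2)] every cube that contains $z_0$ and is contained in $K_0\cup\dots\cup K_r$ contains some $z_i$ with $i\geq1$.
\end{enumerate}
\end{definition}

A \emph{box} in $\{0,\dots,r\}^N$ is a product $S_1\times\dots\times S_N$ of nonempty sets, none of which equals $\{0\}$.
Given an $r$-lock and a set $P\subseteq\{0,\dots,r\}^N$, put
\[
F(P)=\bigcup_{p\in P}K_{p_1}\times\dots\times K_{p_N}\subseteq\{\pm1\}^{2mN}.
\]
This union is disjoint.
Partners are taken within each of the $N$ factors, so the cubes of the product are exactly the products of cubes.

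\begin{lemma}\label{boxes}
\begin{enumerate}
\item[(i)] If $Q$ is a box, then $F(Q)$ is a disjoint union of cubes.
\item[(ii)] If $C\subseteq F(P)$ is a cube, then its \emph{trace} $\{p : (z_{p_1},\dots,z_{p_N})\in C\}$ is empty or is a box contained in $P$.
\end{enumerate}
Consequently, $F(P)$ has a $k$-fold tiling by cubes if and only if $P$ has a $k$-fold tiling by boxes.
\end{lemma}

\begin{proof}
If $S\neq\{0\}$, then $\bigcup_{i\in S}K_i$ is a disjoint union of cubes by (L1). Taking products gives (i).

For (ii), write $C=C_1\times\dots\times C_N$.
The trace is the product of the sets $\{i : z_i\in C_j\}$.
Each $C_j$ is contained in $K_0\cup\dots\cup K_r$, so by (L2) none of these sets equals $\{0\}$.
The trace lies in $P$ because the $K_i$ are disjoint.

Finally, (i) turns a $k$-fold tiling of $P$ into one of $F(P)$, and the nonempty traces of a $k$-fold tiling of $F(P)$ form one of $P$.
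\end{proof}

\paragraph{A lock from tournaments:}
The four cubes at the base of the next proof are a known configuration: they form the three-qubit unextendible product basis of Bennett et al.\ \cite{UPB}.
The first language-theoretic example of a similar phenomenon is the unambiguous language of Hibbard and Ullian \cite{HU} whose complement is not context-free.

\begin{lemma}\label{locks}
There are $r$-locks for arbitrarily large $r$.
\end{lemma}

\begin{proof}
We start with $r=4$ and $m=3$.
View the six comparisons as the six matches of a tournament between players $1,2,3,4$, where two matches are partners if they have no common player.
For $i\geq1$, let $K_i$ be the set of tournaments in which $i$ wins all three of their matches.
These sets are disjoint cubes. Let $K_0$ be the set of all other tournaments.

A tournament lies in $K_0\cup K_i$ exactly when the three players other than $i$ form a cycle, or one of them beats the other two and loses to $i$.
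The two cycles and the three choices of that player give five disjoint sets.
Each is defined by three matches that pairwise share a player, so each is a cube. This proves (L1).

Let $z_0$ be a tournament in which $1,2,3$ form a cycle and all beat $4$.
Let $z_i$ be obtained from $z_0$ by reversing the matches lost by $i$.
A cube that contains $z_0$ and avoids $z_1,z_2,z_3$ must fix all three matches of the cycle.
Their partners are the matches of player $4$, which are therefore free.
So the cube contains $z_4$, which proves (L2).

Next we turn an $r$-lock into an $(r-1)^2$-lock. In $\{0,\dots,r\}^2$, let
\[
P_0=\{(0,0)\}\cup\{(i,0),\,(i,r),\,(0,i),\,(r,i) : 1\leq i<r\}.
\]
The new lock consists of $F(P_0)$ with the point $(z_0,z_0)$, and of the sets $K_i\times K_j$ with the points $(z_i,z_j)$, for $1\leq i,j<r$.

The set $P_0\cup\{(i,j)\}$ is partitioned by the following boxes, where $i'\neq i$ and $j'\neq j$ range over $\{1,\dots,r-1\}$:
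\[
\{0,i\}\times\{0,j\},\qquad \{(i,r)\},\qquad \{(r,j)\},\qquad \{i'\}\times\{0,r\},\qquad \{0,r\}\times\{j'\}.
\]
Since $\{(i,j)\}$ is also a box, Lemma~\ref{boxes}(i) gives (L1).

For (L2), take a cube that contains $(z_0,z_0)$ and lies in the union of the new sets.
By Lemma~\ref{boxes}(ii), its trace is a box in $P_0\cup\{1,\dots,r-1\}^2$ containing $(0,0)$.
The trace therefore contains some $\{0,i\}\times\{0,j\}$ with $i,j\geq1$.
It contains neither $(r,0)$ nor $(0,r)$, so $i,j<r$, and the cube contains the point $(z_i,z_j)$ of the new lock.

Iterating gives $r=4,9,64,\dots$
\end{proof}

\subsection{From boxes to integer systems}

\paragraph{Systems:}
A \emph{system} is a finite set of unknowns, partitioned into nonempty \emph{groups}, together with a list of \emph{conflicts}.
Each conflict is a set of two or three unknowns.
A \emph{$k$-solution} assigns values in $\N$ to the unknowns so that each group sums to exactly $k$ and each conflict sums to at most $k$.

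\begin{lemma}\label{systems}
If a set $H$ of positive integers is closed under addition, there is a system that has a $k$-solution, for $k\geq1$, exactly when $k\in H$.
\end{lemma}

\begin{proof}
If $H$ is empty, take two singleton groups and put their unknowns in conflict.
Otherwise $H$ is generated by finitely many integers $g_1,\dots,g_s$, for instance by its least element in each residue class modulo $\min H$ that it meets.
Create groups $\{x_i,\bar x_i\}$ for $1\leq i\leq s$.
It suffices to express the equation $\sum_i g_ix_i=k$.

First add one group that has $g_i$ unknowns for each $i$, each of them in a two-element conflict with $\bar x_i$.
These conflicts say that each such unknown is at most $x_i$.
The group can therefore sum to $k$ exactly when $\sum_i g_ix_i\geq k$.

Next let $y_1,\dots,y_M$ be the list in which each $x_i$ is repeated $g_i$ times.
Add groups $\{u_j,\bar u_j\}$ for $0\leq j\leq M$, and conflicts $\{u_{j-1},y_j,\bar u_j\}$ for $1\leq j\leq M$.
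They say that $0\leq u_j\leq k$ and $u_{j-1}+y_j\leq u_j$.
This can be satisfied exactly when $\sum_i g_ix_i\leq k$.
\end{proof}

\paragraph{Encoding by triangles:}
We now realize any system with three coordinates.
The boxes will be intervals of faces, as in the theory of partitionable simplicial complexes \cite{Stanley}.

\begin{lemma}\label{triangles}
For every system and all sufficiently large $r$, there is a set $P\subseteq\{0,\dots,r\}^3$ such that, for every $k\geq1$, the set $P$ has a $k$-fold tiling by boxes if and only if the system has a $k$-solution.
Moreover, $P$ is the union of a list of boxes that covers each point at most twice.
\end{lemma}

\begin{proof}
\emph{Step 1: preparing the system.}
Take an unknown $y$ and some of the conflicts containing it.
To insert a \emph{relay}, we add a group $\{y',\bar y'\}$ and a conflict $\{y,\bar y'\}$, and replace $y$ by $y'$ in the chosen conflicts.
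The new group and conflict say that $y\leq y'\leq k$.
So a relay does not change the values of $k$ for which a solution exists.

First insert a relay for each occurrence of an unknown in a three-element conflict.
The members of such a conflict now lie in no other conflict.
Next, as long as some unknown lies in three or more conflicts, insert a relay for two of them.
Call the groups present at this point \emph{old}.
Finally, for each occurrence of an unknown in a conflict, insert a chain of three successive relays.

We colour the groups with $1,2,3$.
Old groups get colour $1$.
The first relay of a chain gets colour $2$ or $3$, with different colours for two chains that start at the same unknown.
The last relays of the chains that end in the same conflict get distinct colours.
Each middle relay gets a colour different from those of its two neighbours.
The system now has three properties:
\begin{enumerate}
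\item[(a)] The members of a conflict belong to groups of distinct colours.
\item[(b)] An unknown $y$ lies in at most two conflicts. If it lies in two, they are $\{y,y_1\}$ and $\{y,y_2\}$, where the groups of $y_1$ and $y_2$ have distinct colours.
\item[(c)] Two distinct groups meet at most one common conflict. Three groups that pairwise meet common conflicts all meet the same conflict.
\end{enumerate}
For (c), consider the incidence graph of groups and conflicts.
The chains replace each of its edges by a path of length $7$, so it has no cycle of length $4$ or $6$.

\medskip
\emph{Step 2: the set $P$.}
We use the groups as coloured vertices, and add further coloured vertices below.
A \emph{face} is a set of vertices of distinct colours.
After numbering the vertices of each colour within $\{1,\dots,r\}$, we identify a face with a point of $\{0,\dots,r\}^3$, writing $0$ for a missing colour.
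Faces of sizes $1,2,3$ are called vertices, edges and triangles.

Let $y$ be an unknown in the group $u$.
Its triangle $T_y$ consists of $u$, the groups of the unknowns in conflict with $y$, and new vertices of the missing colours.
These new vertices belong to no $T_{y'}$ with $y'\neq y$.
By (a) and (b), $T_y$ has exactly one vertex of each colour.
Let $e_y$ and $e'_y$ be the two edges of $T_y$ that contain $u$, and put
\[
Q_y=\{\{u\},\,e_y,\,e'_y,\,T_y\}.
\]
For each edge $e$ that occurs in some $Q_y$, form a \emph{spare} triangle $T_e$ by adding to $e$ one more new vertex.
Let $P$ consist of the faces in all the $Q_y$, together with the spare triangles.

Call a box \emph{elementary} if each of its sides is $\{i\}$ or $\{0,i\}$ with $i\geq1$.
Every box is a disjoint union of elementary boxes.
An elementary box is the set of all faces between a given face and a triangle containing it.
The empty face is not in $P$, so the elementary boxes contained in $P$ have one of the forms
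\[
\{T\},\qquad\{e,T\},\qquad\{\{u\},e,e',T\}.
\]
Each $Q_y$ is a box of the third form.

\medskip
\emph{Step 3: every elementary box of the third form in $P$ is some $Q_y$.}
Consider such a box $\{\{u\},e,e',T\}$; here $u$ is a group.
A spare triangle has only one edge in $P$, so $T=T_{y'}$ for some unknown $y'$.
If $y'\in u$, we are done.
Otherwise $T=\{u,u',w\}$, where $u'$ is the group of $y'$.
The edge $\{u,w\}$ belongs to some $Q_{y''}$, and $y''\neq y'$ because this edge omits $u'$.
Thus $w$ lies in both $T_{y'}$ and $T_{y''}$, so it is a group.
The groups $u$ and $w$ meet a common conflict through $y''$, and each meets a common conflict with $u'$ through $y'$.
By (c), all three meet the same conflict.
Then $T=T_y$ for the member $y\in u$ of that conflict, and the box is $Q_y$.

\medskip
\emph{Step 4: for a set $Y$ of at least two unknowns, the boxes $Q_y$ with $y\in Y$ have a common edge or triangle if and only if $Y$ is contained in a conflict.}
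The boxes of a two-element conflict share the edge joining its groups, and those of a three-element conflict share their triangle.

Conversely, let $X$ be a common edge or triangle.
Let $y\neq y'$ be members of $Y$, with groups $u$ and $u'$, so that $u,u'\in X\subseteq T_y\cap T_{y'}$.
Suppose $u=u'$.
Another vertex of $X$ is then a group that meets a conflict containing $y$ and a conflict containing $y'$.
These conflicts are distinct by (a), which contradicts (c).
Hence $u\neq u'$.
Since $u'\in T_y$ and $u\in T_{y'}$, the unique conflict that meets both groups contains $y$ and $y'$.
The groups of the members of $Y$ are distinct vertices of $X$, so $|Y|\leq3$.
If $|Y|=3$, the three conflicts just obtained coincide by (c).

\medskip
\emph{Step 5: tilings and solutions.}
Given a $k$-fold tiling of $P$, split its boxes into elementary ones, and assign to $y$ the number of copies of $Q_y$.
The boxes $Q_y$ are pairwise distinct, by Step 4 and (a).
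Each vertex $\{u\}$ is covered $k$ times, so by Step 3 each group sums to $k$.
By Step 4, each conflict sums to at most $k$.

Conversely, given a $k$-solution, take as many copies of $Q_y$ as the value of $y$.
Each vertex of $P$ is covered exactly $k$ times.
By Step 4, each edge and each triangle is covered at most $k$ times.
Bring each edge $e$ up to $k$ with copies of $\{e,T_e\}$, and then each triangle $T$ up to $k$ with copies of $\{T\}$.
This is a $k$-fold tiling of $P$.

For the last assertion, choose one unknown from each group, avoiding the members of three-element conflicts.
This is possible because each such member is the unknown $y'$ of a last relay, where we can choose $\bar y'$.
By Step 4, the chosen boxes $Q_y$ cover no face more than twice.
Add $\{e,T_e\}$ for each uncovered edge, and then $\{T\}$ for each triangle still uncovered.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

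Joining a $k$-uniform and a $k'$-uniform grammar of $L$, with disjoint non-terminals, under a new start symbol gives a $(k+k')$-uniform grammar.
So every spectrum is closed under addition.

Conversely, let $H$ be closed under addition.
Take the system of Lemma~\ref{systems} and the set $P$ of Lemma~\ref{triangles}, for a value of $r$ for which Lemma~\ref{locks} provides an $r$-lock.
Let $L=L_{F(P)}$. For every $k\geq1$,
\begin{align*}
k\in U(L)&\iff F(P)\text{ has a $k$-fold tiling by cubes}&&\text{(Lemma~\ref{cubes})}\\
&\iff P\text{ has a $k$-fold tiling by boxes}&&\text{(Lemma~\ref{boxes})}\\
&\iff \text{the system has a $k$-solution}&&\text{(Lemma~\ref{triangles})}\\
&\iff k\in H&&\text{(Lemma~\ref{systems}).}
\end{align*}
For $k\in H$, the $k$-uniform grammar given by Lemma~\ref{cubes}(i) is linear.
Finally, Lemmas~\ref{boxes}(i) and~\ref{cubes}(i) turn the last assertion of Lemma~\ref{triangles} into a linear grammar for $L$ with at most two trees per word.
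In particular, $L$ is context-free even when $H$ is empty. \qed

\section{Conclusion}

We have shown that the tree sampler can be exact, for all Markov models and all lengths, on a grammar whose language is inherently ambiguous.
The constant numbers of parse trees available to a language form a set closed under addition, and every such set occurs, already for linear languages of ambiguity at most two.
By contrast, exact inference with a weakly ambiguous grammar as input is \#P-hard.

Our languages have only polynomially many words of each length, so they can also be sampled in polynomial time by listing those words.
For finite languages, general grammars can be doubly exponentially smaller than unambiguous ones \cite{MV}.
We leave open whether there is a fixed $2$-uniform grammar whose words of length $n$ require unambiguous grammars of size superpolynomial in $n$.

\end{document}
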